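# Weak homomorphisms of the information algebra of coherent sets of gambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passing from a coherent set of gambles to its lower prevision preserves extraction, and it preserves the combination of consistent sets. We study how far this weak homomorphism can be improved in models with at least two variables. On sets whose support omits some variable, every weak homomorphism into any information algebra retains the whole set, exactly its lower prevision, or nothing. For a finite possibility space, the usual map is, up to renaming the values of the variables, the only non-constant weak homomorphism into lower previsions on a space of equal or smaller size. No finite target space admits a full homomorphism. In contrast, the coherent sets of gambles on a finite space embed into the coherent lower previsions on a countable space, and every such embedding needs finite additivity.

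## 1 Introduction and Overview

Casanova, Kohlas & Zaffalon (2021) showed that coherent sets of gambles and coherent lower previsions both form information algebras in the sense of Kohlas (2003). They connected the two algebras by the map $\sigma$ that sends a set of gambles to its lower prevision. They call $\sigma$ a *weak* homomorphism, because it may fail to respect the combination of inconsistent sets, as their Example 1 shows. Subsequent work extends the algebra to general possibility spaces and relates it to set algebras (Kohlas, Casanova & Zaffalon, 2021a,b). To our knowledge, it has not been asked whether another map could do better than $\sigma$.

There are several ways in which it might. It could keep part of the boundary information that $\sigma$ discards, for instance the conditional lower previsions. It could discard more, and so give a cheaper calculus in which local computation is still exact. Or it could respect inconsistency and be a homomorphism in the full sense.

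In Section 3 we exclude the first two possibilities for *local* sets, meaning those with a support that omits at least one variable. On these sets a weak homomorphism is injective, or identifies exactly the sets with the same lower prevision, or is constant. The possibility spaces and the target algebra are arbitrary; we need only two variables with at least two values each. Lower previsions are thus singled out among all summaries of desirability, including those compared by Walley (2000), by combination and extraction alone. An example shows that the restriction to local sets is necessary.

The remaining sections concern maps into lower previsions. Section 4 shows that no full homomorphism exists if the target space is finite. The same holds if it is countable and only envelopes of countably additive probabilities are used. The counting argument is the one by which Debreu (1954) showed that lexicographic orders have no utility function.

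Section 5 treats finite spaces. A non-constant weak homomorphism needs a target space at least as large as the source, and for equal sizes it is $\sigma$ up to a renaming of values. The closest results we know are in convex geometry. Gruber (1991) determined the endomorphisms of the lattice of convex bodies, and Slomka (2011) studied order isomorphisms of classes of convex sets. Here neither surjectivity nor preservation of convex hulls is assumed, and intersections are respected only when they are non-empty. One step of our proof concerns maps of probabilities that commute with conditioning, which were studied by Chambers, Masatlioglu & Raymond (2023).

Finally, Section 6 shows that the bound of Section 4 is sharp. For a finite possibility space we construct an embedding, which also preserves inconsistency, into the coherent lower previsions on a countable space.

## 2 Desirability and Lower Previsions

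Throughout, $I$ is an index set with at least two elements, each variable $X_i$ ranges over a set $\Omega_i$ with at least two elements, and $\Omega=\prod_{i\in I}\Omega_i$. A *target space* is a product $\Omega'=\prod_{i\in I}\Omega'_i$ of non-empty sets over the same index set.

Let $\mathcal L$ be the space of gambles, that is, bounded real functions on $\Omega$, with the supremum norm. Let $\mathcal L^+$ consist of the non-zero non-negative gambles, and $\mathcal L_S$ of the gambles that depend only on the variables in $S\subseteq I$. The largest element of $\mathcal L_S$ below $f$ is
$$f_S(\omega):=\inf\{f(\omega'):\omega'|S=\omega|S\}.$$

For $F\subseteq\mathcal L$, let $\mathcal E(F)$ be the set of positive linear combinations of elements of $F\cup\mathcal L^+$, and write $\mathcal E(f)$ for $\mathcal E(\{f\})$. A set $D$ is *coherent* if $D=\mathcal E(D)$ and $0\notin D$. Every element of a coherent set has positive supremum. The coherent sets form the family $C(\Omega)$.

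**Definition 1 (Information algebra).** A domain-free information algebra over $I$ is a commutative semigroup with unit $1$, null $0$ and operators $\epsilon_S$, $S\subseteq I$, such that
$$\epsilon_S(0)=0,\qquad \epsilon_S(a)\cdot a=a,\qquad \epsilon_S(\epsilon_S(a)\cdot b)=\epsilon_S(a)\cdot\epsilon_S(b),$$
$$\epsilon_S\circ\epsilon_T=\epsilon_{S\cap T},\qquad \epsilon_I(a)=a.$$

One writes $a\le b$ for $a\cdot b=b$. In this order combination is the join and extraction is monotone. A set $S$ is a *support* of $a$ if $\epsilon_S(a)=a$. Supersets of supports are supports.

The algebra $\Phi(\Omega)$ is $C(\Omega)\cup\{\mathcal L\}$, with unit $\mathcal L^+$ and null $\mathcal L$. The combination $D\cdot D'$ is $\mathcal E(D\cup D')$ if this set is coherent, and null otherwise. For coherent $D$, extraction is $\epsilon_S(D)=\mathcal E(D\cap\mathcal L_S)$.

The algebra $\underline\Phi(\Omega)$ consists of the coherent lower previsions and a null element, the constant $+\infty$. The lower prevision of $D\in C(\Omega)$ is
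$$\sigma(D)(f):=\sup\{\mu\in\mathbb R:f-\mu\in D\}.$$

A *credal set* is a non-empty weak\*-compact convex set of linear previsions. We denote by $\mathcal M(\underline P)$ the credal set of linear previsions dominating $\underline P$. We put $\mathcal M(D):=\mathcal M(\sigma(D))$; this is the set of linear previsions that are non-negative on $D$. For a credal set $K$, let $K^S$ consist of the linear previsions that agree on $\mathcal L_S$ with some member of $K$, and let
$$\tau(K):=\{f:\min_{P\in K}P(f)>0\}\cup\mathcal L^+.$$
We abbreviate $\tau(\{P\})$ to $\tau(P)$ and $\tau(\mathcal M(D))$ to $D^+$.

We use the following facts from Walley (1991) and Casanova *et al.* (2021, Sections 7 and 8).

1. The map $\underline P\mapsto\mathcal M(\underline P)$ is an order-reversing bijection from coherent lower previsions to credal sets. Combination corresponds to intersection, and is null when the intersection is empty. Extraction is given by $\epsilon_S(\underline P)(f)=\underline P(f_S)$ and corresponds to $K\mapsto K^S$.
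2. The set $\tau(K)$ is coherent, $\mathcal M(\tau(K))=K$ and $D^+\subseteq D$. Moreover $\epsilon_S(\tau(K))=\tau(K^S)$, and $\tau(K)\cdot\tau(L)=\tau(K\cap L)$ if $K\cap L\neq\emptyset$.

**Lemma 1.** *If $D$ is coherent and $P\in\mathcal M(D)$, then $D\cdot\tau(P)$ is coherent and has credal set $\{P\}$.*

*Proof.* Every element of $\mathcal E(D\cup\tau(P))$ lies in $D$ or has positive prevision under $P$. So $0$ is not an element, and $P$ belongs to the credal set. The credal set is contained in $\mathcal M(\tau(P))=\{P\}$. ∎

For each $j\in I$ we fix an event $A_j$ that depends only on $X_j$ and is neither empty nor all of $\Omega$. Put $e_j:=\mathbf 1_{A_j}-\tfrac12$. The credal set of $\mathcal E(e_j)$ is $\{P:P(A_j)\ge\frac12\}$. Hence
$$\mathcal L^+\subsetneq\mathcal E(e_j)^+\subsetneq\mathcal E(e_j).\tag{1}$$
All three sets have support $\{j\}$. The last two have the same lower prevision, which is not vacuous.

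## 3 Weak Homomorphisms

**Definition 2 (Weak homomorphism).** Let $\mathcal A$ be a domain-free information algebra over $I$. A map $h:C(\Omega)\to\mathcal A$ is a *weak homomorphism* if

1. $h(\mathcal L^+)=1$,
2. $h(D\cdot D')=h(D)\cdot h(D')$ whenever $D\cdot D'$ is coherent,
3. $h(\epsilon_S(D))=\epsilon_S(h(D))$ for all $S\subseteq I$.

A *homomorphism* is a map on all of $\Phi(\Omega)$ that preserves unit, null, extraction and all combinations. An *embedding* is an injective homomorphism.

The identity, the map $\sigma$ and the constant map $1$ are weak homomorphisms. Every weak homomorphism is monotone. If $0\ne1$ in $\mathcal A$, it never takes the value $0$, because $\epsilon_\emptyset(h(D))=h(\mathcal L^+)=1$.

**Definition 3 (Local set of gambles).** A coherent set is *local* if it has a support $S\neq I$.

If $I$ is infinite, every set with a finite support is local. The following lemma is the main construction. It uses a single gamble $f$ as a switch for an arbitrary coherent set $G$ on the other variables.

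**Lemma 2.** *Let $S\subseteq I$ and $T=I\setminus S$. Let $D$ and $G$ be coherent, with supports $S$ and $T$ respectively, and let $f\in\mathcal L_S\setminus D$ satisfy $\sup f>0$.*

1. *There is a coherent $E$ such that $\mathcal E(f)\cdot E$ and $D\cdot E$ are coherent, and*
$$G\subseteq\epsilon_T(\mathcal E(f)\cdot E),\qquad \epsilon_T(D\cdot E)\subseteq G^+.$$
2. *If $\sigma(D)(f)<0$, then $E$ can be chosen so that in addition $\epsilon_T(D\cdot E)=\mathcal L^+$.*

*Proof.* Since $f\notin\mathcal L^+$, we have $\inf f<0<\sup f$. Fix $\lambda>0$ and define
$$B:=\{g-tf:\ g\in G\cap\mathcal L_T,\ t\ge\lambda\|g\|\},\qquad E:=\mathcal E(B).$$
The set $B$ is closed under sums and positive multiples, and $t$ is always positive. Because $S$ and $T$ are disjoint, $\sup(v+w)=\sup v+\sup w$ for $v\in\mathcal L_S$ and $w\in\mathcal L_T$.

1. An element of $\mathcal E(\{f\}\cup B)$ lies in $\mathcal E(f)$, or dominates $g+rf$ for some $g\in G\cap\mathcal L_T$ and $r\in\mathbb R$. In both cases its supremum is positive, since $\sup g>0$ and $\sup(rf)\geq0$. So $E$ and $\mathcal E(f)\cdot E$ are coherent. The latter contains $G\cap\mathcal L_T$, which gives the first inclusion.

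   Now let $u\in\mathcal E(D\cup B)\cap\mathcal L_T$. Suppose first that $u\in D$. Then $u\in\mathcal L^+$, or $u\ge d$ for some $d\in D\cap\mathcal L_S$. In the second case $u\ge\sup d>0$, so again $u\in\mathcal L^+$.

   If $u\notin D$, then $u\ge d+g-tf$ with $d\in(D\cap\mathcal L_S)\cup\{0\}$ and $g,t$ as in the definition of $B$. Taking the supremum over the variables in $S$ gives
$$u\ge g+c,\qquad\text{where } c:=\sup(d-tf).\tag{2}$$
   If $c\le0$, then $tf\ge d$. This implies $f\in D$ or $f\ge0$, and both are false. So $c>0$ and $u\in G^+$. In particular $u\neq0$. Hence $D\cdot E$ is coherent and the second inclusion holds.

2. Let $\sigma(D)(f)=-\delta<0$ and choose $\lambda=2/\delta$. From $tf+c\ge d$ we get $c-t\delta\ge0$, so $c\ge2\|g\|$. Then (2) gives $u\in\mathcal L^+$. ∎

For the rest of this section, $h$ is a weak homomorphism into an arbitrary domain-free information algebra over $I$.

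**Lemma 3.** *Let $D$ be local, $D'$ coherent and $h(D)\le h(D')$.*

1. *If $D\not\subseteq D'$, then $h(G)=h(G^+)$ for every local $G$.*
2. *If $\sigma(D)\not\le\sigma(D')$, then $h(G)=1$ for every local $G$.*

*Proof.* Let $S\ne I$ be a support of $D$, and put $T=I\setminus S$. Under the hypothesis of item 1, some $f\in D\cap\mathcal L_S$ lies outside $D'$. Under that of item 2, we can choose $f$ with $\sigma(D')(f)<0$, since otherwise $\mathcal M(D')\subseteq\mathcal M(D)$. These properties persist when $D'$ is replaced by its subset $\epsilon_S(D')$. Moreover
$$h(\mathcal E(f))\le h(D)=\epsilon_S(h(D))\le h(\epsilon_S(D')).$$

Let $G$ have support $T$, and take $E$ from Lemma 2, applied to $\epsilon_S(D')$, $G$ and $f$. Both combinations in that lemma are coherent, so
$$h(G)\le\epsilon_T\big(h(\mathcal E(f))\cdot h(E)\big)\le\epsilon_T\big(h(\epsilon_S(D'))\cdot h(E)\big)\le h(G^+).$$
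In item 2 the last term can be replaced by $1$. The reverse inequalities hold by monotonicity. So the respective conclusion holds for all $G$ with support $I\setminus S$.

In particular it holds for $\mathcal E(e_j)$, for some $j$. Whenever it holds for $\mathcal E(e_j)$, we can repeat the argument with $S=\{j\}$. By (1), we may use the pair $(\mathcal E(e_j),\mathcal E(e_j)^+)$ for item 1 and the pair $(\mathcal E(e_j),\mathcal L^+)$ for item 2. This yields the conclusion for all sets with support $I\setminus\{j\}$, and hence for every $\mathcal E(e_k)$. One more repetition yields it for every support $I\setminus\{k\}$. Each local set has such a support. ∎

The second item does not need $D$ to be local.

**Lemma 4.** *If $D,D'$ are coherent, $h(D)\le h(D')$ and $\sigma(D)\not\le\sigma(D')$, then $h(G)=1$ for every local $G$.*

*Proof.* Choose $P\in\mathcal M(D')\setminus\mathcal M(D)$ and put $D''=D'\cdot\tau(P)$, which is coherent by Lemma 1. Let $\mathcal K$ be the family of credal sets $K$ with $h(\tau(K))\le h(D'')$. It contains $\mathcal M(D)$ and $\{P\}$. It is closed under passing to larger credal sets and under non-empty intersections of two members.

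Take a segment from $P$ to a point of $\mathcal M(D)$, and let $Q$ be its first point in $\mathcal M(D)$. Then $\{Q\}=[P,Q]\cap\mathcal M(D)$ belongs to $\mathcal K$. Therefore so does
$$\{R\}=[P,R]\cap[Q,R]\tag{3}$$
for every linear prevision $R$ off the line through $P$ and $Q$.

There are at least four point masses, and a line contains at most two of them. Two point masses off this line differ in some variable $X_i$. So one of them, say $R$, differs from $P$ on $\mathcal L_{\{i\}}$. We have
$$h\big(\epsilon_{\{i\}}(\tau(R))\big)\le h\big(\epsilon_{\{i\}}(D'')\big).$$
The set on the left is local. The prevision $P$ lies in the credal set of the one on the right, but not in that of the one on the left. Now apply item 2 of Lemma 3. ∎

The next proof uses the familiar decomposition of a coherent set into lexicographic layers (see Benavoli *et al.*, 2017).

**Lemma 5.** *If $\Omega$ is finite and $h(G)=1$ for every local $G$, then $h$ is constant.*

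*Proof.* For a point mass $\delta_x$, the set $\tau(\delta_x)$ is the combination of its extractions to single variables. So $h(\tau(\delta_x))=1$. Every linear prevision $R$ lies off the line through some two point masses. Hence (3) gives $h(\tau(R))=1$.

Let $D$ be coherent. We show by induction on $\dim V$ that $h(\mathcal E(D\cap V))=1$ for every linear subspace $V\subseteq\mathcal L$. This is clear for $V=\{0\}$.

Otherwise, since $0\notin D$, there is a non-zero linear functional on $V$ that is non-negative on $D\cap V$. It is non-negative on $V\cap\mathcal L^+$. By Farkas' lemma it is therefore a positive multiple of the restriction of a linear prevision $R$. The space $V'=V\cap\ker R$ has smaller dimension, and
$$\mathcal E(D\cap V)\subseteq(D\cap\tau(R))\cdot\mathcal E(D\cap V')\subseteq D.$$
Both factors in the middle are mapped to $1$, which completes the induction. Finally take $V=\mathcal L$. ∎

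**Theorem 1.** *Let $h$ be a weak homomorphism from $C(\Omega)$ into any domain-free information algebra over $I$. Exactly one of the following holds.*

- *(a) For local $D,D'$, we have $h(D)=h(D')$ if and only if $D=D'$.*
- *(b) For local $D,D'$, we have $h(D)=h(D')$ if and only if $\sigma(D)=\sigma(D')$.*
- *(c) For every local $D$, we have $h(D)=1$.*

*In cases (a) and (b), $h(D)\le h(D')$ implies $\sigma(D)\le\sigma(D')$ for all coherent $D,D'$. In case (c), if $\Omega$ is finite, then $h$ is constant.*

*Proof.* The cases exclude each other by (1). Suppose (c) fails. Then Lemma 4 gives the stated implication. If (a) fails too, item 1 of Lemma 3 gives $h(G)=h(G^+)$ for all local $G$. Since $G^+$ depends only on $\sigma(G)$, we obtain (b). The last claim is Lemma 5. ∎

**Example 1.** Suppose a variable $X$ has three distinct values $a,b,c$. Lower probabilities of events are not constant, and they do not determine lower previsions on three points (Walley, 1991, Section 2.7). So no weak homomorphism retains exactly the lower probabilities.

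Nor does any weak homomorphism retain exactly the conditional lower previsions
$$\sup\{\mu:\mathbf 1_B(g-\mu)\in D\},\qquad \emptyset\neq B\subseteq\Omega.$$
To exclude (b) and (c), take $D=\mathcal E(\mathbf 1_{X=a}-\mathbf 1_{X=b})$. The lower probability of $X=a$ given $X\in\{a,b\}$ is at least $\frac12$ for $D$. It is $0$ for $D^+$, because $\mathcal M(D)$ contains a point mass with $X=c$.

To exclude (a), take $D=\mathcal E(e_j)$. If $\mathbf 1_B(g-\mu)\in D\setminus\mathcal L^+$, then $B\supseteq A_j$. Hence $\mathbf 1_B(g-\mu+\delta)\in D^+$ for every $\delta>0$. So the distinct sets $D$ and $D^+$ have the same conditional lower previsions.

The three cases do not extend to all coherent sets, as the next example shows.

**Example 2.** Let $\Omega$ be finite. Let $\mathcal A$ consist of all convex cones containing $\mathcal L^+\cup\{0\}$, with
$$C\cdot C'=C+C',\qquad \epsilon_S(C)=\{g:g_S\in C\}.$$
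This is an information algebra. For the third axiom, note that if a sum of two gambles and one summand lie in $\mathcal L_S$, then so does the other summand. The remaining axioms follow directly, using $(g_S)_T=g_{S\cap T}$. The map $D\mapsto D\cup\{0\}$ is an injective weak homomorphism into $\mathcal A$.

Fix $x\in\Omega$ and put $f=\mathbf 1_{\{x\}}-1/|\Omega|$. Choose a basis $\ell_1,\dots,\ell_d$ of the linear functionals vanishing at $f$, with $\ell_1$ the uniform prevision. Let $N$ be the coherent set of all $g$ for which $(\ell_1(g),\dots,\ell_d(g))$ is lexicographically positive. Let $J$ be the family of cones between $N\cup\{0\}$ and $\overline N:=N\cup\mathbb Rf$.

Collapsing $J$ to a point is a congruence of $\mathcal A$. Indeed, let $C\in J$ and $E\in\mathcal A$. If $E\subseteq\overline N$, then $C+E\in J$. Otherwise $E$ contains some $g\in-N$. Then $\pm f-g\in N$, so $C+E=\overline N+E$, independently of $C$. Also, $\epsilon_S$ is constant on $J$ for $S\ne I$, since $f\notin\mathcal L_S$.

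The resulting weak homomorphism into the quotient identifies the three coherent sets $N$, $N\cup\mathbb R_{>0}f$ and $N\cup\mathbb R_{<0}f$, and no others.

## 4 Countably Additive Lower Previsions

A full homomorphism must distinguish $\mathcal E(e_j)$ from $\mathcal E(e_j)^+$. By Theorem 1, making this one distinction forces it to distinguish all local sets. Countably additive models on a countable space have no room for that.

**Theorem 2.** *Let $\Omega'$ be an at most countable target space and $h:C(\Omega)\to\underline\Phi(\Omega')$ a weak homomorphism. Assume that every $h(D)$ is a lower envelope of countably additive probabilities, as is always the case for finite $\Omega'$. Then*

1. *$h(D)=h(D^+)$ for every local $D$,*
2. *$h$ does not extend to a homomorphism.*

*In particular, there is no homomorphism $\Phi(\Omega)\to\underline\Phi(\Omega')$ with $\Omega'$ finite.*

*Proof.*

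1. It suffices to exclude case (a) of Theorem 1. Let $Z(D)$ be the set of probability mass functions on $\Omega'$ that dominate $h(D)$. It is closed in the separable space $\ell^1(\Omega')$, and by assumption it determines $h(D)$.

   Fix $j$ and put $D_t=\mathcal E(\mathbf 1_{A_j}-t)$ for $0<t<1$. For $s<t$ we have
$$D_s^+\subsetneq D_s\subseteq D_t^+.$$
   In case (a) there is a point $p_t\in Z(D_t^+)\setminus Z(D_t)$. From a fixed countable base, choose an open set $O_t$ that contains $p_t$ and misses $Z(D_t)$. If $s<t$, then $p_t\in Z(D_s)$, so $O_t\ne O_s$. This gives uncountably many basic open sets, a contradiction.

2. The combination $\mathcal E(e_j)\cdot\mathcal E(-e_j)$ is null. The credal sets of its two factors intersect, so item 1 gives
$$h(\mathcal E(e_j))\cdot h(\mathcal E(-e_j))=h\big(\mathcal E(e_j)^+\cdot\mathcal E(-e_j)^+\big)\ne0.\qquad∎$$

## 5 Finite Possibility Spaces

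In this section $\Omega$ and $\Omega'$ are finite, and $h:C(\Omega)\to\underline\Phi(\Omega')$ is a non-constant weak homomorphism. We identify linear previsions with mass functions. For a credal set $K$ on $\Omega$ put
$$H(K):=\mathcal M\big(h(\tau(K))\big).$$
By Theorem 1 and the facts of Section 2, this map has the following properties.

- **H1** $H(K)\subseteq H(L)$ if and only if $K\subseteq L$.
- **H2** $H(K\cap L)=H(K)\cap H(L)$ if $K\cap L\ne\emptyset$.
- **H3** $H(K^S)=H(K)^S$.

By a *simplex* we mean the convex hull of affinely independent mass functions on $\Omega$.

**Lemma 6.** *If $K$ is a non-empty face of codimension $c\ge2$ of a simplex $L$, then*
$$\dim H(L)\ge\dim H(K)+c.$$

*Proof.* Let $Q_0,Q_1$ be two vertices of $L$ outside $K$, and let $M\supseteq K$ be the face spanned by the other vertices. For $0\le t\le1$, let $L_t$ be the convex hull of $M$ and $(1-t)Q_0+tQ_1$. Then $L_s\cap L_t=M$ for $s\ne t$. By H1 and H2, the sets $H(L_t)\setminus H(M)$ are non-empty and pairwise disjoint.

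The set $H(M)$ is closed, and the relative interior of a convex set is dense in it. So $H(L_t)\setminus H(M)$ has non-empty interior in the affine hull of $H(L_t)$. Consequently, a given affine subspace is the affine hull of $H(L_t)$ for at most countably many $t$. Apply this to the affine hulls of $H(M)$ and $H(L)$. We obtain a $t$ with
$$\dim H(M)<\dim H(L_t)<\dim H(L).$$

If $c=2$, then $M=K$ and we are done. If $c>2$, then $K$ is a face of codimension $c-1$ of $L_t$, and the claim follows by induction. ∎

**Lemma 7.** *We have $|\Omega'|\ge|\Omega|$. If $|\Omega'|=|\Omega|$, there is an injective map $\varphi$ from mass functions on $\Omega$ to mass functions on $\Omega'$ such that*

1. *$H(\{P\})=\{\varphi(P)\}$, and $\varphi(P)\in H(K)$ if and only if $P\in K$,*
2. *if $R$ lies strictly between $P$ and $Q$, then $\varphi(R)$ lies strictly between $\varphi(P)$ and $\varphi(Q)$,*
3. *$P$ and $Q$ have the same marginal on $S$ if and only if $\varphi(P)$ and $\varphi(Q)$ do.*

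*Proof.* Put $d=|\Omega|-1\ge3$ and $d'=|\Omega'|-1$. Every point and every segment is a face of a $d$-dimensional simplex. So Lemma 6 gives, for $P\neq Q$,
$$d'\ge\dim H(\{P\})+d,\qquad d'\ge\dim H([P,Q])+d-1.$$
Thus $d'\ge d$. If $d'=d$, then $H$ maps points to points and segments to segments. This defines $\varphi$, and injectivity and item 1 follow from H1.

For item 2, the three images are distinct points of the segment $H([P,Q])$. By item 1, $\varphi(P)$ is not in $H([R,Q])$, which contains $[\varphi(R),\varphi(Q)]$. So $\varphi(P)$ is not the middle point. By symmetry, neither is $\varphi(Q)$.

Item 3 follows from H1 and H3, applied to $\{P\}^S$ and $\{Q\}^S$. ∎

**Theorem 3.** *Let $\Omega$ and $\Omega'$ be finite with $|\Omega'|\le|\Omega|$, and let $h:C(\Omega)\to\underline\Phi(\Omega')$ be a non-constant weak homomorphism. Then there are bijections $\Omega_i\to\Omega_i'$, $i\in I$, under which $h$ becomes $\sigma$.*

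*In particular, there are exactly $1+\prod_{i\in I}|\Omega_i|!$ weak homomorphisms from $C(\Omega)$ to $\underline\Phi(\Omega)$.*

*Proof.* By Lemma 7, $|\Omega'|=|\Omega|$. By item 3 of that lemma, $\varphi$ induces an injective map $\varphi_S$ on the marginals for each $S\subseteq I$.

1. *Point masses.* Fix $i\in I$ and $a\in\Omega_i$, and let $T=I\setminus\{i\}$. The map $\varphi_T$ is injective on an infinite set. So there is a mass function $Q$ for the variables in $T$ such that $\varphi_T(Q)$ is not a point mass.

   The product $P=\delta_a\otimes Q$ satisfies $\{P\}^{\{i\}}\cap\{P\}^T=\{P\}$. By H2 and H3, $\varphi(P)$ is the only mass function with marginals $\varphi_{\{i\}}(\delta_a)$ and $\varphi_T(Q)$. Two marginals that are not point masses admit more than one joint, since their product can be perturbed on a $2\times2$ block. Hence $\varphi_{\{i\}}(\delta_a)$ is a point mass.

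   This defines injections $\Omega_i\to\Omega'_i$. They are bijections because $|\Omega'|=|\Omega|$. We use them to identify $\Omega'$ with $\Omega$. Then $\varphi$ fixes every point mass.

2. *Ratios.* For distinct $x,y\in\Omega$ and $s>0$, let $P^s_{xy}=(s\delta_x+\delta_y)/(1+s)$. By item 2 of Lemma 7,
$$\varphi(P_{xy}^s)=P_{xy}^{\rho_{xy}(s)}\qquad\text{for some }\rho_{xy}(s)>0.$$
   We claim that $\varphi(P)$ charges the same points as $P$, and that for any two distinct such points
$$\frac{\varphi(P)(x)}{\varphi(P)(y)}=\rho_{xy}\left(\frac{P(x)}{P(y)}\right).\tag{4}$$
   This holds if $P$ charges at most two points. Otherwise let $v\ne x,y$ be a charged point, and let $P'$ be $P$ conditioned on $\Omega\setminus\{v\}$. Then $P$ lies strictly between $\delta_v$ and $P'$. So $\varphi(P)$ lies strictly between $\delta_v$ and $\varphi(P')$, and the claim follows by induction.

3. *The map $\varphi$ is the identity.* Suppose $x_i=a\ne b=y_i$. Passing to the marginal on $X_i$ shows that $\rho_{xy}$ depends only on $i,a,b$. We call it $\rho^i_{ab}$.

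   Since there is a second variable, we can choose $x'\ne x$ with $x'_i=a$. The mass function proportional to $s\delta_x+t\delta_{x'}+\delta_y$ has the same marginal on $X_i$ as $P^{s+t}_{xy}$. So (4) gives
$$\rho^i_{ab}(s+t)=\rho^i_{ab}(s)+\rho^i_{ab}(t).$$
   A positive additive function on $(0,\infty)$ is increasing and hence linear. Thus $\rho^i_{ab}(s)=c^i_{ab}\,s$. Moreover $c^i_{ba}=1/c^i_{ab}$, because $P^s_{xy}=P^{1/s}_{yx}$.

   Take $j\ne i$ and distinct $u,w\in\Omega_j$. A pair of points with $(x_i,x_j)=(a,u)$ and $(y_i,y_j)=(b,w)$ shows that $c^i_{ab}=c^j_{uw}$. Exchanging $u$ and $w$ gives $c^i_{ab}=c^j_{wu}=1/c^j_{uw}$. So all these constants equal $1$. By (4), $\varphi$ is the identity. Item 1 of Lemma 7 now gives $H(K)=K$ for every credal set $K$.

4. *Arbitrary coherent sets.* Since $D^+\subseteq D$, we have
$$\mathcal M(h(D))\subseteq H(\mathcal M(D))=\mathcal M(D).$$
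   Let $P\in\mathcal M(D)$, and apply this inclusion to $D\cdot\tau(P)$. By Lemma 1, the non-empty credal set of $h(D\cdot\tau(P))$ equals $\{P\}$. By monotonicity it is contained in $\mathcal M(h(D))$. Hence $h(D)=\sigma(D)$.

Conversely, the constant map and all renamings of $\sigma$ are weak homomorphisms, and they are pairwise distinct. This gives the count. ∎

## 6 An Embedding into Lower Previsions

Let $\Omega$ be finite, so that $I$ is finite too. We now construct a countable target space for which a full homomorphism exists. The values of the new variables will themselves be random variables. The construction is an elementary countable version of the saturation property of Hoover & Keisler (1984).

We build sets $V_i$ of $\Omega_i$-valued random variables in stages, starting from empty sets. At each stage, consider every choice of

- an index $i$ and a set $S\subseteq I\setminus\{i\}$, possibly empty,
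- variables $\xi_j\in V_j$, $j\in S$, created at earlier stages,
- a transition kernel $\kappa$ from $\prod_{j\in S}\Omega_j$ to $\Omega_i$ with strictly positive rational entries.

For each choice, add to $V_i$ a new variable drawn from $\kappa(\cdot\mid(\xi_j)_{j\in S})$ with fresh independent randomness. After all finite stages, each $V_i$ is countably infinite.

Put $\Omega'=\prod_{i\in I}V_i$, and let $P_\xi$ be the joint law of $\xi\in\Omega'$. Every $P_\xi$ is strictly positive on $\Omega$. Indeed, the components of $\xi$ and their finitely many ancestors have a joint law that is a product of positive kernels.

For a finite set $F\subseteq\mathcal L$ define
$$U_F:=\{\xi\in\Omega':P_\xi(f)>0\text{ for all }f\in F\}.$$
For $U\subseteq\Omega'$, let $U^S$ be the set of points that agree on $S$ with some point of $U$.

**Lemma 8.** *Let $F,F'\subseteq\mathcal L$ be finite and $S\subseteq I$.*

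1. *$U_F\cap U_{F'}=U_{F\cup F'}$, and $F'\subseteq\mathcal E(F)$ implies $U_F\subseteq U_{F'}$.*
2. *If $\mathcal E(F)$ is coherent, then $(U_F)^S=U_G$ for some finite $G\subseteq\mathcal E(F)\cap\mathcal L_S$.*
3. *$U_F\ne\emptyset$ if and only if $\mathcal E(F)$ is coherent.*

*Proof.*

1. This follows from the definition and the strict positivity of $P_\xi$.

2. Let $\Pi$ be the convex hull of $F$ and the indicators of the points of $\Omega$. It is a polytope contained in $\mathcal E(F)$. Let $G$ be the set of vertices of $\Pi\cap\mathcal L_S$. Membership in $U_G$ depends only on $\xi|S$, so item 1 gives $(U_F)^S\subseteq U_G$.

   Conversely, let $\xi\in U_G$. The subspace $W=\{g\in\mathcal L_S:P_\xi(g)=0\}$ misses $\Pi$. By separation, some linear functional $P$ vanishes on $W$ and is positive on $\Pi$. After normalisation, $P$ is a strictly positive mass function. It agrees with $P_\xi$ on $\mathcal L_S$, since $g-P_\xi(g)\in W$ for all $g\in\mathcal L_S$.

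   Write $P$ as its marginal on $S$ times kernels that add the remaining variables one at a time. Replace these kernels by positive rational ones, so close to them that every $f\in F$ keeps a positive prevision. By construction of the $V_i$, the tuple $\xi|S$ extends to a point of $\Omega'$ with the resulting law. That point lies in $U_F$, so $\xi\in(U_F)^S$.

3. If $0\in\mathcal E(F)$, then $U_F\subseteq U_{\{0\}}=\emptyset$. Otherwise apply item 2 with $S=\emptyset$. Then $G$ consists of positive constants, so $(U_F)^\emptyset=\Omega'$. ∎

**Theorem 4.** *Let $\Omega$ be finite and let $\Omega'$ be the countable space constructed above. With the convention $\inf\emptyset=+\infty$, the formula*
$$h(D)(g):=\sup_{F\subseteq D,\ F\text{ finite}}\ \inf_{\xi\in U_F}g(\xi),\qquad g\text{ a gamble on }\Omega',$$
*defines an embedding of $\Phi(\Omega)$ into $\underline\Phi(\Omega')$.*

*Proof.* We have $U_F=\Omega'$ for $F\subseteq\mathcal L^+$, and $U_{\{0\}}=\emptyset$. So unit and null are preserved. If $D$ is coherent, then by Lemma 8, $h(D)$ is a directed supremum of coherent lower previsions, and hence coherent. A linear prevision dominates $h(D)$ exactly when it gives probability one to every $U_F$ with $F\subseteq D$ finite.

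1. *Combination.* Let $D,D'$ be coherent. By item 1 of Lemma 8, a linear prevision dominates both $h(D)$ and $h(D')$ exactly when it gives probability one to $U_F$ for every finite $F\subseteq\mathcal E(D\cup D')$. If $D\cdot D'$ is coherent, this says $h(D)\cdot h(D')=h(D\cdot D')$. Otherwise $F=\{0\}$ is allowed, no such prevision exists, and both sides are null.

2. *Extraction.* Let $D$ be coherent. Since $\inf_Ug_S=\inf_{U^S}g$, the lower prevision $\epsilon_S(h(D))$ is given by the defining formula with $(U_F)^S$ in place of $U_F$. By item 2 of Lemma 8, each of these sets equals $U_G$ for some finite $G\subseteq\epsilon_S(D)$.

   Conversely, every finite $G\subseteq\epsilon_S(D)$ lies in $\mathcal E(F)$ for some finite $F\subseteq D\cap\mathcal L_S$. Then $(U_F)^S=U_F\subseteq U_G$. Hence $\epsilon_S(h(D))=h(\epsilon_S(D))$.

3. *Injectivity.* Only the null element is mapped to the null element. Let $D,D'$ be coherent and $f\in D\setminus D'$. Then $\mathcal E(-f)$ and $D'\cdot\mathcal E(-f)$ are coherent, whereas $D\cdot\mathcal E(-f)$ is null. So $h(D)\cdot h(\mathcal E(-f))$ is null and $h(D')\cdot h(\mathcal E(-f))$ is not. Therefore $h(D)\ne h(D')$. ∎

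By Theorems 2 and 4, for every finite $\Omega$ the least cardinality of a target space $\Omega'$ that admits a homomorphism $\Phi(\Omega)\to\underline\Phi(\Omega')$ is exactly $\aleph_0$. At that size, some coherent set must be sent to a lower prevision that is not an envelope of countably additive probabilities.

## 7 Outlook

On finite spaces, the failure of $\sigma$ on inconsistent pairs cannot be removed by choosing another map or a larger finite target space. It can be removed with finitely additive models on a countable space. Between desirability and lower previsions there is, on local sets, no intermediate level that respects combination and extraction.

Two questions remain open. Theorem 3 does not describe the weak homomorphisms into finite spaces larger than $\Omega$, although by Theorem 2 they depend only on $\sigma(D)$ when $D$ is local. Theorem 4 uses the fact that extraction preserves finite generation on finite spaces. We do not know whether $\Phi(\Omega)$ embeds into $\underline\Phi(\Omega)$ itself when all the $\Omega_i$ are infinite.
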